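# Sparse Trace Norm Regularization Can Be Worse than Both of Its Penalties on Overcomplete Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimator of Chen and Ye, which fits several regression functions on one dictionary under the penalty $\alpha\|\Theta\|_*+\beta\|\Theta\|_1$. Their error bound requires linearly independent basis functions, and they left open a sparse oracle inequality of the Bickel–Ritov–Tsybakov type. We show that the natural such inequality, with remainder $\alpha^2r+\beta^2c$ for rank $r$ and $c$ nonzero entries, is false for overcomplete dictionaries, and we determine the missing term. Assume a restricted eigenvalue condition of order $m$, sparse columns, and $\beta$ above the noise level. The natural inequality holds if $\alpha^2/\beta^2\le m/16$. Beyond a constant multiple of this threshold, on worst-case tight frames with $n$ samples, $\alpha^2r$ is multiplied by $(n/m)L$, where $L$ is a logarithm of the signal strength. Our upper and lower bounds match up to constants when there are enough tasks, the signal is strong enough, and $rL\le m^{1-\epsilon}$. If $\alpha$ is also above the noise level, either penalty alone has error $O(\alpha^2r)$ in these examples. Typical Gaussian dictionaries of fixed redundancy lose a factor of order $n$, given sufficiently many tasks and an exponentially strong signal with one nonzero row.

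## 1 Introduction

We consider the estimation of $k$ regression functions from $n$ noisy observations of each, using a common dictionary of $h$ basis functions. The coefficient matrix is assumed to be both sparse and of low rank. Our interest is in overcomplete dictionaries, for which $h>n$.

Each structure is well understood on its own in this setting. The $\ell_1$ penalty with weight $\beta$ has squared prediction error of order $\beta^2c$ under a restricted eigenvalue (RE) condition [1, 2]. The trace norm penalty with weight $\alpha$ has error of order $\alpha^2r$ when the nonzero singular values of the dictionary are bounded below [8]. Both results allow $h>n$. Slow rates for the $\ell_1$ penalty are known on designs with poor restricted eigenvalues [5, 16].

Chen and Ye [4] added the two penalties and bounded the error by the sum of two corresponding terms. Their assumption has no cone restriction, so it forces $h\le n$. They named an inequality in the style of [2] as future work. Other bounds for the sum treat the identity design [15], assume an RE condition on a joint cone [14], or give slow rates [7]. The known negative results say that, under generic measurements of sufficiently flat signals, the sum does not improve much on the better penalty [10, 12]. We know of no earlier example in which both penalties attain their fast rates while their sum is worse by an unbounded factor.

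In this paper, we construct such examples and prove a matching oracle inequality. Write $\mu=\alpha^2/\beta^2$, let $m$ be the order of the RE condition, and let $R$ bound the column norms of the coefficient matrix. Suppose that its columns are sparse and that $\beta$ exceeds the noise level. The remainder $\alpha^2r+\beta^2c$ is then valid for $\mu\le m/16$. For a dictionary with orthonormal rows, $h\le2n$ and $\mu\le n$, the remainder is always at most of order

$$
\alpha^2r+\beta^2c+\alpha^2r\,\frac nm\,L,\qquad L=\log\Big(1+\frac{R\sqrt m}{\beta n}\Big)
\tag{1}
$$

(Theorem 3.1). The last term is attained on nearly isometric dictionaries, provided that $\mu/m$, $n/m$ and $L$ exceed a constant, $rL\le m^{1-\epsilon}$, and there are enough tasks (Theorem 4.1). We then show that a typical Gaussian dictionary also fails, if the number of tasks and the signal are large enough (Theorem 4.2). The lower bounds concern weights for which both penalties are active. They do not apply to a tuning procedure that discards one of them.

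**Notation.** For a matrix, $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the trace, operator and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The Euclidean norm of a vector is $\|\cdot\|$. We write $a_j$ for the $j$-th column of $A$, and $A_S$ for the submatrix with columns in $S$.

## 2 Problem Formulation

We observe $Y=\mathcal F+W\in\mathbb R^{n\times k}$, where $W$ has independent $\mathcal N(0,\sigma_w^2)$ entries. The columns of $G\in\mathbb R^{n\times h}$ hold the values of the basis functions at the design points. The estimator is

$$
\widehat\Theta\in\arg\min_\Theta\ \tfrac12\|Y-G\Theta\|_F^2+\Omega(\Theta),\qquad \Omega(\Theta)=\alpha\|\Theta\|_*+\beta\|\Theta\|_1 .
\tag{2}
$$

Our weights are $nk/2$ times those of [4]. By convex duality, the residual $Y-G\widehat\Theta$ is the Euclidean projection of $Y$ onto

$$
\mathcal C=\{\Lambda:\ G^T\Lambda=\alpha A+\beta B\ \text{ for some } A,B \text{ with } \|A\|_2\le1,\ \|B\|_\infty\le1\}.
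\tag{3}
$$

Hence the residual and the fit $G\widehat\Theta$ are unique and 1-Lipschitz in $Y$. We study

$$
\mathrm{Err}(\alpha,\beta)=\|G\widehat\Theta-\mathcal F\|_F^2 .
$$

For comparison, the trivial prediction $Y$ has expected error $\sigma_w^2nk$.

Let $\sigma_+$ and $\sigma_-$ be the largest and the smallest nonzero singular values of $G$, and let $g_{\max}$ be its largest column norm. Let $P_K$ be the orthogonal projection onto $K=\ker G$, and put $P=I-P_K$. The noise levels of the two penalties are

$$
\alpha_0=2\sigma_w\sigma_+(\sqrt n+\sqrt k),\qquad \beta_0=4\sigma_wg_{\max}\sqrt{\log(hk)} .
$$

For $\beta\ge\beta_0$, a union bound shows that the event $\mathcal A=\{\|G^TW\|_\infty\le\beta/2\}$ has probability at least $1-1/(hk)$.

## 3 Theoretical Analysis

### 3.1 Basic Properties of the Optimal Solution

In this subsection $\mathcal F=G\Theta$, where $\Theta$ has rank at most $r$ and $\theta_j$ has $s_j$ nonzero entries. Put $\Delta=\widehat\Theta-\Theta$. The optimality condition for (2) is

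$$
G^TG\Delta+\alpha A+\beta B=G^TW,\qquad A\in\partial\|\widehat\Theta\|_*,\quad B\in\partial\|\widehat\Theta\|_1 .
\tag{4}
$$

The usual estimate for the trace norm [4, 13] concerns the whole matrix. We need one for every subset of the tasks.

**Lemma 3.1.** *For every set $S$ of columns,*

$$
-\langle A_S,\Delta_S\rangle\le\sqrt r\,\min\{\|\Delta_S\|_F,\ \|\Theta_S\|_F\}.
\tag{5}
$$

*On $\mathcal A$, every column satisfies*

$$
\|G\delta_j\|^2+\tfrac\beta2\|\delta_j\|_1\le2\beta\sqrt{s_j}\,\|\delta_j\|-\alpha\langle a_j,\delta_j\rangle .
\tag{6}
$$

*Proof.* The matrix $A^T\widehat\Theta=(\widehat\Theta^T\widehat\Theta)^{1/2}$ is positive semidefinite, and so is its principal submatrix $A_S^T\widehat\Theta_S$. Thus $-\langle A_S,\Delta_S\rangle\le\langle A_S,\Theta_S\rangle\le\sqrt r\|\Theta_S\|_F$. Let $\Pi$ project onto the row space of $\Theta_S$. Then

$$
\langle A_S,\Delta_S(I-\Pi)\rangle=\operatorname{tr}\big(A_S^T\widehat\Theta_S(I-\Pi)\big)\ge0,\qquad |\langle A_S,\Delta_S\Pi\rangle|\le\sqrt r\|\Delta_S\|_F .
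$$

This proves (5). For (6), take the inner product of column $j$ of (4) with $\delta_j$, and use

$$
\langle b_j,\delta_j\rangle\ge\|\widehat\theta_j\|_1-\|\theta_j\|_1\ge\|\delta_j\|_1-2\sqrt{s_j}\|\delta_j\|.\qquad\square
$$

### 3.2 Main Assumption

**Assumption 3.1.** For some $1\le m\le h$ and $\kappa>0$, we have $\|G\delta\|\ge\kappa\|\delta\|$ whenever $\|\delta\|_1\le\sqrt m\|\delta\|$.

This is the strong RE condition of [1]. Up to normalization, it implies the condition $\mathrm{RE}(\lfloor m/16\rfloor,3)$ of [2].

Let $\mathcal M(r,c,R)$ be the set of $h\times k$ matrices of rank at most $r$, with at most $c$ nonzero entries, in which every column has at most $m/64$ nonzero entries and norm at most $R$.

### 3.3 Performance Bound

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\alpha\ge0$ and $\beta\ge\beta_0$. On $\mathcal A$, for all $\Theta\in\mathcal M(r,c,R)$ and $\epsilon>0$,*

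$$
\mathrm{Err}(\alpha,\beta)\le(1+\epsilon)\|G\Theta-\mathcal F\|_F^2+(1+1/\epsilon)\,\mathcal E .
$$

*With $\mathcal E_0=(\alpha\sqrt r+2\beta\sqrt c)^2/\kappa^2$, each of the following choices of $\mathcal E$ is valid.*

*(a) If $\mu\le m/16$, then $\mathcal E=\mathcal E_0$.*

*(b) For every $\mu$, with $\bar n=(h+\mu)/\sigma_-^2$ and an absolute constant $C$,*

$$
\mathcal E=\mathcal E_0+C\alpha^2r\,\frac{\bar n}m\log\Big(1+\frac{R\sqrt m}{\beta\bar n}\Big).
$$

*(c) For every $\mu$, with $C'$ depending only on upper bounds for $1/\kappa$, $1/\sigma_-$ and $\sigma_+$,*

$$
\mathcal E=C'\Big(\beta^2c+\alpha^2r\,\frac hm\log(2+R/\beta)\Big).
$$

*Proof.* By (3), $G\widehat\Theta-\mathcal F=W-\mathrm{Proj}_{\mathcal C}(\mathcal F+W)$ is 1-Lipschitz in $\mathcal F$. It therefore suffices to prove $\mathrm{Err}\le\mathcal E$ when $\mathcal F=G\Theta$.

Call column $j$ *diffuse* if $\|\delta_j\|_1>\sqrt m\|\delta_j\|$, and let $I$ be the set of the other columns. Summing (6) over $I$ and applying (5) gives $\|G\Delta_I\|_F^2\le(\alpha\sqrt r+2\beta\sqrt c)\|\Delta_I\|_F$. By Assumption 3.1,

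$$
\kappa^2\|\Delta_I\|_F^2\le\|G\Delta_I\|_F^2\le\mathcal E_0 .
\tag{7}
$$

For a diffuse column, (6) and $s_j\le m/64$ give

$$
\|G\delta_j\|^2+\tfrac14\beta\sqrt m\,\|\delta_j\|<-\alpha\langle a_j,\delta_j\rangle\le\alpha\|\delta_j\|.
\tag{8}
$$

This is impossible if $\mu\le m/16$, which proves (a).

Let $S_t$ be the set of diffuse columns with $t<\|\delta_j\|\le2t$, and put $q=\mu r/m$. Summing (8) over $S_t$ and applying (5) gives

$$
\|G\Delta_{S_t}\|_F^2+\tfrac14\beta\sqrt m\,t\,|S_t|\le\alpha\sqrt{r|S_t|}\,\min\{2t,R\}.
$$

Consequently,

$$
|S_t|\le64q\min\{1,R^2/t^2\},\qquad \|G\Delta_{S_t}\|_F^2\le16q\beta\sqrt m\,t\min\{1,R^2/t^2\}.
\tag{9}
$$

By (4), every column also satisfies

$$
\|G\delta_j\|^2\le\|G^TG\delta_j\|^2/\sigma_-^2\le(\alpha+\tfrac32\beta\sqrt h)^2/\sigma_-^2\le4\beta^2\bar n .
$$

With $t_0=\beta\bar n/\sqrt m$, these estimates combine to

$$
\|G\Delta_{S_t}\|_F^2\le256\,q\beta^2\bar n\,\min\{1,t/t_0\}\min\{1,R^2/t^2\}.
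$$

The sum over $t=2^iR$, $i\in\mathbb Z$, is at most $Cq\beta^2\bar n\log(1+R/t_0)$. Adding (7) proves (b). Part (c) is derived from (7) and (9) in Section B of the supplemental material. $\square$

We will compare the sum with its two components. Let $\mathcal F=G\Theta$ with $\Theta\in\mathcal M(r,c,R)$, and let $\alpha\ge\alpha_0$ and $\beta\ge\beta_0$. With probability at least $1-1/(hk)-e^{-(n+k)/2}$,

$$
\mathrm{Err}(0,\beta)\le4\beta^2c/\kappa^2,\qquad \mathrm{Err}(\alpha,0)\le8\alpha^2r/\sigma_-^2 .
\tag{10}
$$

Up to constants, these are the known bounds of [2] and [8]. The first is part (a), and the second is recalled in Section A.

## 4 Lower Bounds

Estimate (9) allows about $\mu r/m$ diffuse columns at every dyadic scale of the error. We now show that a constant fraction of all scales can be filled at once.

Both constructions use groups of identical tasks. Given group sizes $k_0,\dots,k_J$, let $V$ be the matrix whose row $j$ equals $k_j^{-1/2}$ on group $j$ and vanishes elsewhere. Thus $VV^T=I$. All remaining tasks have zero signal. Lemma C of the supplemental material lets us remove those tasks and the noise.

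### 4.1 A Rank-One Perturbation

We first construct a small perturbation of a rank-one matrix for which every column of the perturbation has negative inner product with the corresponding column of the trace norm gradient.

Fix $0<\eta\le1/200$ and $J\ge1$. Index $\mathbb R^{J+1}$ by $0,\dots,J$, and put $\bar\eta=\sqrt{1-\eta^2}$ and $j^*=\max\{j,1\}$. Let $O$ be the orthogonal matrix with columns

$$
o_0=\bar\eta e_0+\eta e_1,\qquad o_1=-\eta e_0+\bar\eta e_1,\qquad o_j=e_j\quad(j\ge2).
$$

Let $y_j=\eta^j$, $v_j=\eta^{3j}$ and $u=Oy$.

**Lemma 4.1.** *There is a matrix $T=[t_0,\dots,t_J]$, whose row $0$ vanishes, such that $O^T(uv^T-T)$ is symmetric positive definite and, for every $j$,*

$$
T_{j^*j}\ge\tfrac12\eta^{4J},\qquad\sum_{i\ne j^*}|T_{ij}|\le3\eta\,T_{j^*j},\qquad\|t_j\|_1\le2\eta v_j .
\tag{11}
$$

*Proof.* Set

$$
T_{10}=\frac{\eta-\eta^3+\eta^5/2}{\bar\eta},\qquad T_{jj}=\frac{\eta^{4j}}2\quad(j\ge1),\qquad T_{ij}=y_iv_j-y_jv_i\quad(i>j^*),
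$$

and let all other entries be zero. Then $\frac12\eta^{j^*}v_j\le T_{j^*j}\le1.1\,\eta^{j^*}v_j$, and $0\le T_{ij}\le\eta^iv_j$ for $i>j^*$. This gives (11).

Let $H=O^T(uv^T-T)=yv^T-O^TT$. We have $H_{01}=H_{10}=\eta^3-\eta^5/2$, and $H_{ij}=H_{ji}=\eta^{i+3j}$ for all other $i<j$. Also $H_{jj}\ge\eta^{4j}/2$. The matrix $(\eta^{-2i-2j}H_{ij})$ therefore has diagonal entries at least $1/2$ and off-diagonal entries in $[0,\eta^{|i-j|}]$. It is strictly diagonally dominant, so $H$ is positive definite. $\square$

### 4.2 Tight Frames

**Theorem 4.1.** *For every $\epsilon\in(0,1/2]$ there is a constant $C_0$ with the following property. Let $L$ be as in (1), and suppose that*

$$
C_0m\le\min\{n,\mu\},\qquad C_0\le L\le\frac{m^{1-\epsilon}}r,\qquad k\ge\frac{\mu rL}m,\qquad\beta\ge4\sigma_w\sqrt{\log(2nk)} .
$$

*Then there is a dictionary with $n<h\le n+rL$ and $GG^T=I_n$ that satisfies Assumption 3.1 with $\kappa=1-\epsilon$. There is also a matrix $\Theta\in\mathcal M(r,2\mu,R)$, with at most two nonzero entries per column, such that for $\mathcal F=G\Theta$, with probability at least $1-2/n$,*

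$$
\mathrm{Err}(\alpha,\beta)\ge\frac1{C_0}\,\alpha^2r\,\frac nm\,L .
$$

*Proof.* Put $\nu=\epsilon/10$, $\eta=1/\lceil100/\epsilon\rceil$, $J=\lfloor L/(6\log(1/\eta))\rfloor$ and $h=n+rJ$. Throughout, $C_0$ is large in terms of $\epsilon$. In particular $J\ge1$ and $m\ge128$.

**Step 1: sign vectors.** We use Bourgain's theorem [3]. For $p>2$, any $M$ orthonormal functions on a probability space, bounded by $1$, include at least $M^{2/p}$ functions on whose span $\|\cdot\|_{L^p}\le C_p\|\cdot\|_{L^2}$.

Take $p=2/(1-\epsilon)$. Let $M\ge m$ be the least power of two with $C_p(m/M)^{\epsilon/2}\le\nu$. Then $M/m$ is bounded in terms of $\epsilon$. Since $rJ\le M^{1-\epsilon}$, the theorem applied to the Walsh functions gives a matrix $\Psi=[\Psi_1,\dots,\Psi_r]$, with $\Psi_l\in\mathbb R^{M\times J}$, that has orthonormal columns, entries $\pm M^{-1/2}$, and

$$
\|\Psi x\|_{\ell_p}\le\nu m^{-\epsilon/2}\|x\|\qquad\text{for all }x.
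\tag{12}
$$

**Step 2: the dictionary.** Among the $h$ coordinates, reserve $r$ *signal pairs*, two *head blocks* of size $M$, and $g=\lfloor n/(2M)\rfloor\ge400$ *tail blocks* of size $M$. These use at most $n$ coordinates, and $gM\ge n/4$. Let $e_l^\pm$ equal $(1,\pm1)/\sqrt2$ on pair $l$ and vanish elsewhere.

Take $u,v,O,T$ from Section 4.1, and identify $e_0^\perp$ with $\mathbb R^J$. Let $\gamma=(u_1,\dots,u_J)$ and $\hat\gamma=\gamma/\|\gamma\|$. Since $u_1=\eta(1+\bar\eta)$ and $u_j=\eta^j$ for $j\ge2$, we have $\|\gamma\|\le3\eta$ and $\|\hat\gamma\|_1\le2$. Also $1\le\|u\|\le2$.

For $t\in\mathbb R^J$, write $t^\perp=t-\langle\hat\gamma,t\rangle\hat\gamma$ and define, with zeros on the unreserved coordinates,

$$
Q_lt=\Big(\nu\langle\hat\gamma,t\rangle e_l^-\ ;\ \ \Psi_l\frac{\rho t+\nu t^\perp}{\sqrt2},\ \Psi_l\frac{\rho t-\nu t^\perp}{\sqrt2}\ ;\ \ \frac\xi g\Psi_lt,\ \dots,\ \frac\xi g\Psi_lt\Big).
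$$

Here $\xi\in[1,4]$ is chosen below, and $\rho=(1-\nu^2-\xi^2/g)^{1/2}\ge0.9$. The maps $Q_l$ are isometries with mutually orthogonal ranges. Let $K$ be the sum of these ranges, and let the rows of $G$ be an orthonormal basis of $K^\perp$.

A unit vector in $K$ has norm at most $\nu$ on the signal pairs. By (12), its remaining part has $\ell_p$ norm at most $\nu m^{-\epsilon/2}$. If $\|\delta\|_1\le\sqrt m\|\delta\|$ and $p'$ is conjugate to $p$, then

$$
\|\delta\|_{\ell_{p'}}\le\|\delta\|_1^\epsilon\|\delta\|^{1-\epsilon}\le m^{\epsilon/2}\|\delta\|.
$$

Hölder's inequality gives $\|P_K\delta\|\le2\nu\|\delta\|$. Thus Assumption 3.1 holds with $\kappa=1-\epsilon$.

**Step 3: the signal.** Let $\ell=\sqrt M(\sqrt2\rho+\xi)$. As $\xi$ varies, $\ell$ takes every value in $[2.5\sqrt M,5\sqrt M]$. Since $\mu\ge C_0m$, we can choose $\xi$ so that $k_0=\eta^2\mu/\ell^2$ is a positive integer. Put $k_1=(\eta^{-2}-1)k_0$, and $k_j=\eta^{-2}k_0$ for $j\ge2$. Then

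$$
\beta\ell\sqrt{k_j}=\alpha\,O_{j^*j}\qquad(0\le j\le J).
\tag{13}
$$

We use one family of these groups for each $l$. The number of tasks used is $k'=rJ\mu/\ell^2\le\min\{k,\mu\}$.

Let $u^{(l)}=\lambda_+e_l^++\lambda_-e_l^-$, where $\lambda_-=\|\gamma\|/\nu\le0.3$ and $\lambda_+=(\|u\|^2-\lambda_-^2)^{1/2}\ge0.9$. Then $Q_l^Tu^{(l)}=\gamma$ and $\|u^{(l)}\|=\|u\|$. Since $u_0\ne0$, the map $Q_l$ extends to an isometry $\bar Q_l$ on $\mathbb R^{J+1}$ with $\bar Q_lu=u^{(l)}$. The ranges remain mutually orthogonal. With $s=R\sqrt{k_0}/2$, define the block matrices

$$
\Theta=s\big[u^{(l)}v^TV\big]_{l\le r},\qquad\bar\Theta=s\big[\bar Q_l(uv^T-T)V\big]_{l\le r},\qquad\bar A=\big[\bar Q_lOV\big]_{l\le r}.
$$

After padding with zero columns, $\Theta\in\mathcal M(r,2\mu,R)$. We have $G\bar\Theta=G\Theta$, and Lemma 4.1 gives $\bar A\in\partial\|\bar\Theta\|_*$.

**Step 4: a subgradient orthogonal to the kernel.** A column of $\bar\Theta$ in group $(l,j)$ equals $sk_j^{-1/2}(v_ju^{(l)}-Q_lt_j)$. By (11), both of its entries on pair $l$ are positive.

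Let $\zeta_{l,i}$ repeat column $i$ of $\sqrt M\Psi_l$ on every head and tail block, and vanish elsewhere. By (11), $\|t_j^\perp\|_1\le3\|t_j\|_1\le4T_{j^*j}$. Since $3\eta+4\nu<\rho$, the coefficient $T_{j^*j}$ determines every sign on these blocks. The corresponding column of $\bar B=\operatorname{sgn}\bar\Theta$ is therefore

$$
\bar b=\sqrt2e_l^+-\zeta_{l,j^*}.
$$

For this column,

$$
Q_l^T\bar b=-\ell e_{j^*},\qquad Q_l^T\bar a=k_j^{-1/2}O_{j^*j}\,e_{j^*},
$$

and $Q_{l'}^T\bar b=Q_{l'}^T\bar a=0$ for $l'\ne l$. By (13), the matrix $Z=\alpha\bar A+\beta\bar B\in\partial\Omega(\bar\Theta)$ satisfies $P_KZ=0$.

Moreover, by (11) and the choice of $J$, every tail entry of $\bar\Theta$ has absolute value at least

$$
\frac{R\eta}2\cdot\frac{\eta^{4J}}{4g\sqrt M}\ \ge\ \frac\beta4(e^L-1)\eta^{4J+1}\ \ge\ \beta .
\tag{14}
$$

**Step 5: the error.** Let $\Theta^0$ solve (2) on the $k'$ tasks with $W=0$, and put $\Lambda=G(\bar\Theta-\Theta^0)$. Then $G^T\Lambda\in\partial\Omega(\Theta^0)$. Let $D$ agree with $\bar B$ on the tail blocks and vanish elsewhere. The two subgradient inequalities give

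$$
\Omega(\Theta^0)\ge\Omega(\bar\Theta)-\|Z\|_F\|\Lambda\|_F,\qquad\Omega(\bar\Theta-\beta D)\ge\Omega(\Theta^0)-\beta\|D\|_F\|\Lambda\|_F .
$$

We have $\|D\|_F\le\sqrt{nk'}$. Since $\alpha\sqrt{rJ}=\beta\ell\sqrt{k'}$, we also have $\|Z\|_F\le\alpha\sqrt{2rJ}+\beta\sqrt{nk'}\le2\beta\sqrt{nk'}$. Hence

$$
\Omega(\bar\Theta)-\Omega(\bar\Theta-\beta D)\le3\beta\sqrt{nk'}\,\|\Lambda\|_F .
\tag{15}
$$

By (14), subtracting $\beta D$ lowers the $\ell_1$ part of $\Omega$ by exactly $\beta^2gMk'$. Since $D$ has rank at most $rJ$, the trace norm part rises by at most

$$
\alpha\beta\sqrt{rJ}\sqrt{gMk'}=\beta^2\ell k'\sqrt{gM}\le\tfrac14\beta^2gMk' .
$$

The left side of (15) is thus at least $\frac3{16}\beta^2nk'$, and $\|\Lambda\|_F\ge\beta\sqrt{nk'}/16$.

Finally, $\beta\ge\beta_0$, and $2\sigma_w\le\beta/32$ because $n\ge C_0$. Lemma C gives, with probability at least $1-2/n$,

$$
\mathrm{Err}(\alpha,\beta)\ge\frac{\beta^2nk'}{1024}\ge\frac{\alpha^2rnJ}{25600\,M}.
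$$

The ratios $L/J$ and $M/m$ are bounded in terms of $\epsilon$, which completes the proof. $\square$

In these examples $\beta^2c\le2\alpha^2$. If $\alpha\ge\alpha_0$, then (10) shows that each penalty alone has error $O(\alpha^2r)$. The lower bound matches Theorem 3.1(b) when $\mu\le n$. It matches Theorem 3.1(c), for all admissible $\mu$, when $R\ge\beta n^2$. It also shows that the threshold in Theorem 3.1(a) has the right order.

For a concrete case, take $k=n$, $r=1$, $L=C_0$, and

$$
\alpha=4\sigma_w\sqrt n,\qquad\beta=4\sigma_w\sqrt{\log(2n^2)} .
$$

These weights obey the tuning rule of [4] with its parameter $t$ close to $2$, and $R$ is of order $\sigma_wn\sqrt{(\log n)/m}$. For every $m$ between a large constant and a small multiple of $n/\log n$, we obtain with high probability

$$
\mathrm{Err}(\alpha,0)+\mathrm{Err}(0,\beta)\lesssim\sigma_w^2n,\qquad\mathrm{Err}(\alpha,\beta)\asymp\sigma_w^2n^2/m .
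$$

For fixed $m$, the sum is no better in order than the trivial prediction $Y$, although the dictionary has only a bounded number of redundant elements.

### 4.3 Gaussian Dictionaries

Fix $\varrho>1$ and $h=\lceil\varrho n\rceil$, and let $G$ have independent $\mathcal N(0,1/n)$ entries. Its kernel $K$ is a uniformly distributed subspace of dimension $d=h-n$. Put $\pi=Pe_1$. There is a small $\vartheta=\vartheta(\varrho)>0$ such that the following hold with probability tending to one (Section D):

- **(G1)** $\vartheta\le\sigma_-\le\sigma_+\le1/\vartheta$, and Assumption 3.1 holds with $m=\vartheta n$ and $\kappa=\vartheta$.
- **(G2)** $\|\pi\|\ge\vartheta$, and $\min\{\|Pb\|,\|P_Kb\|\}\ge2\vartheta\sqrt h$ for all $b\in\{\pm1\}^h$.

Let $J=\lfloor\vartheta^6h/4\rfloor$. We may assume that $J+2\le\min\{n,d\}$. We can no longer design the sign vectors, so we obtain them from a sequence of linear programs.

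**Lemma 4.2.** *Almost surely on (G2), each of the successive programs*

$$
\max\ \langle\pi,b\rangle\quad\text{subject to}\quad b\in[-1,1]^h,\quad\langle P_Kb_i,b\rangle=0\ \ (1\le i<j),
\tag{16}
$$

*for $j=1,\dots,J$, has a unique solution $b_j$. It has at most $j-1$ entries in $(-1,1)$, and $\min\{\|Pb_j\|,\|P_Kb_j\|\}\ge\vartheta\sqrt h$.*

*Proof.* Suppose that the claims hold for $B=[b_1,\dots,b_j]$, where $0\le j<J$. Let $U=[\pi,P_KB]$, whose columns are nonzero and orthogonal.

First we show that if $z=\lambda_0e_1+B\lambda$ and $U^Tz=0$, then $\lambda_0=0$ and $\lambda=0$. Orthogonality to $P_Kb_i$ gives $\lambda_i=-\lambda_0\langle P_Kb_i,e_1\rangle/\|P_Kb_i\|^2$, so it suffices to exclude $\lambda_0=1$. In that case Bessel's inequality gives $\|\lambda\|\le1/(\vartheta\sqrt h)$, and

$$
\langle\pi,z\rangle=\|\pi\|^2+\langle e_1,B\lambda\rangle+\sum_i\lambda_i^2\|P_Kb_i\|^2\ge\vartheta^2-\sqrt J\,\|\lambda\|>0,
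$$

a contradiction.

Thus $[e_1,B,z]$ has full column rank for every nonzero $z$ with $U^Tz=0$. By Lemma D, every such $z$ has more than $j+1$ nonzero entries. Equivalently, any $j+1$ rows of $U$ are linearly independent.

By linear programming duality, there is a vector $x=\pi+P_KB\lambda$ such that every solution of the next program agrees with $\operatorname{sgn}x$ on the support of $x$. By the preceding paragraph, $x$ has at most $j$ zeros. The difference of two solutions is supported on these zeros and is annihilated by $U^T$, so it vanishes. The solution lies within $\sqrt J\le\vartheta\sqrt h$ of a sign vector, and (G2) gives the norm bounds. $\square$

**Theorem 4.2.** *There is a constant $C_1=C_1(\varrho)$ such that, with probability tending to one as $n\to\infty$, the Gaussian dictionary satisfies (G1) and has the following property for some finite $\mu_0(G)$. Whenever $\mu_0(G)\le\mu\le k$ and $\beta\ge\beta_0$, there is a matrix $\Theta$, with one nonzero row and at most $\mu$ nonzero entries, such that for $\mathcal F=G\Theta$,*

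$$
\mathrm{Err}(\alpha,\beta)\ge\alpha^2n/C_1
$$

*with probability at least $1-2/n$ over the noise.*

*Proof.* Fix $G$ satisfying (G1), (G2) and the conclusion of Lemma 4.2. Take group sizes $k_0=1$ and $k_j=\lceil\mu/\|P_Kb_j\|^2\rceil$ for $1\le j\le J$. Their sum $k'$ is at most $J+1+\mu/4$, hence at most $\mu$ for large $\mu$. Put

$$
v_j=\mu^{J+1-j},\qquad\omega_j=\sqrt{k_j/\mu},\qquad\Theta=\alpha\,e_1v^TV .
$$

As $\mu\to\infty$, we have $\omega_0\to0$, and $\omega_j\to\omega_j^*=1/\|P_Kb_j\|$ for $j\ge1$.

The noiseless residual on these $k'$ tasks is the projection of $G\Theta$ onto the set (3). By symmetry it is constant within groups, so it has the form $\alpha\Lambda V$. Averaging $A$ and $B$ within groups shows that $\Lambda$ solves

$$
\max\ \sum_{j=0}^Jv_j\langle\pi,z_j\rangle-\tfrac12\|\Lambda\|_F^2,\qquad z_j=G^T\lambda_j=a_j+\omega_jb_j',\quad\|[a_0,\dots,a_J]\|_2\le1,\quad\|b_j'\|_\infty\le1 .
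\tag{17}
$$

This problem depends only on $G$ and $\mu$, and its feasible sets are uniformly bounded. Define

$$
a_0^*=z_0^*=\pi/\|\pi\|,\qquad a_j^*=-\omega_j^*P_Kb_j,\qquad z_j^*=\omega_j^*Pb_j\quad(j\ge1).
$$

The vectors $a_j^*$ are orthonormal. Take any sequence $\mu\to\infty$ along which optimal variables in (17) converge. We prove by induction that $a_j\to a_j^*$ and $z_j\to z_j^*$.

For $j=0$, compare with the feasible point that has $a_0=z_0=a_0^*$, $b_0'=0$, and all later columns zero. Dividing the objective by $v_0$ gives $\lim\langle\pi,a_0\rangle\ge\|\pi\|$. Hence $a_0$ and $z_0$ tend to $a_0^*$.

For $j\ge1$, fix $\tau\in(0,1)$. Keep the columns before $j$, set those after $j$ to zero, and replace column $j$ by

$$
\tilde a=\tau\Big(I-\sum_{i<j}a_ia_i^T\Big)^{1/2}a_j^*,\qquad\tilde z=\tau z_j^*,\qquad\tilde b=(\tilde z-\tilde a)/\omega_j .
$$

The operator norm constraint holds, and $\tilde z$ lies in the range of $G^T$. By the induction hypothesis, $\tilde a\to\tau a_j^*$ and $\tilde b\to\tau b_j$, so this point is eventually feasible. Compare the objectives, divide by $v_j$, pass to the limit, and let $\tau\uparrow1$. This gives

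$$
\lim\langle\pi,z_j\rangle\ge\omega_j^*\langle\pi,b_j\rangle .
\tag{18}
$$

Now let $a_j,b_j',z_j$ denote the limits. In a matrix of operator norm at most one, a unit column is orthogonal to every other column. Thus $a_j\perp a_i^*$ for $i<j$. Since $P_Ka_j=-\omega_j^*P_Kb_j'$, the vector $b_j'$ is feasible for (16). Since $a_j\perp\pi$, inequality (18) shows that it is optimal, so $b_j'=b_j$. Hence $P_Ka_j=a_j^*$ is a unit vector. This forces $a_j=a_j^*$ and $z_j=z_j^*$, completing the induction.

For $j\ge1$ we have $\|z_j^*\|=\|Pb_j\|/\|P_Kb_j\|\ge\vartheta$. Therefore

$$
\liminf_{\mu\to\infty}\|\Lambda\|_F^2\ge\vartheta^2J/\sigma_+^2\ge\vartheta^4J .
$$

For $\mu\ge\mu_0(G)$, the noiseless residual thus has norm at least $\alpha\vartheta^2\sqrt J/2$. The noise correction in Lemma C is at most $2\sigma_w\sqrt{n\mu}=2\alpha\sqrt n\,\sigma_w/\beta$. This is $o(\alpha\sqrt n)$ because $\beta\ge\beta_0$, and the theorem follows. $\square$

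The weights $\alpha=\alpha_0$ and $\beta=\beta_0$ are admissible here once $k$ is large enough. By (10), each penalty alone then has error $O(\sigma_w^2k)$, while the error of the sum is at least of order $\sigma_w^2nk$. This happens although every regression function is a multiple of the same basis function. An exponentially strong signal cannot be avoided: by Theorem 3.1(c), a loss of order $n$ on this dictionary requires $\log(R/\beta)\gtrsim n$.

## 5 Conclusion

On an overcomplete dictionary, the trace norm can favor a dense representation of a sparse signal. For one group of identical tasks, this resembles the grouping effect of the elastic net [17]. With tasks of different strengths, the effect can recur at geometrically spaced scales, even when the signal has rank one. This accounts for the last term of (1), which is absent for $\alpha^2/\beta^2\le m/16$ and is attained under the conditions of Theorem 4.1.

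Two quantitative questions remain. We have not proved sharpness when $rL>m^{1-\epsilon}$, and the compactness argument of Theorem 4.2 gives no explicit bound on the number of tasks.

# Supplemental Material

## A. Bound for the Trace Norm Alone

With probability at least $1-e^{-(n+k)/2}$ we have $\|G^TW\|_2\le\alpha_0\le\alpha$ [6]. For $\beta=0$, the matrix $P\widehat\Theta$ is also a minimizer, so we may assume $\widehat\Theta=P\widehat\Theta$. Put $\Delta=\widehat\Theta-P\Theta$. The optimality condition gives

$$
\|G\Delta\|_F^2\le\alpha\big(\|\Delta\|_*+\|P\Theta\|_*-\|\widehat\Theta\|_*\big).
$$

Since $P\Theta$ has rank at most $r$, the bracket is at most $2\sqrt{2r}\|\Delta\|_F$ by Lemma 1 and Corollary 1 of [4]. Also $\|\Delta\|_F\le\|G\Delta\|_F/\sigma_-$. This proves the second bound in (10).

## B. Proof of Theorem 3.1(c)

By part (a), we may assume $\alpha>0$. Let $S$ be the set of diffuse columns with $\|\delta_j\|>\beta$, and let $S'$ be its complement. Summing (9) over dyadic scales and using (7), we get

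$$
|S|\le Cq\log(2+R/\beta),\qquad\|\Delta_{S'}\|_F^2\le\mathcal E_0/\kappa^2+Cq\beta^2 .
\tag{19}
$$

Fix $\lambda>0$ and put $z=\sqrt r+\|\Delta_{S'}\|_F/\lambda$. Let $D=(\widehat\Theta\widehat\Theta^T)^{1/2}$, so that $\widehat\Theta=DA$ and $\widehat\Theta A^T=D$. Let $U$ be the spectral projection of $D$ onto $(\lambda,\infty)$. Set $N=(I-U)\widehat\Theta$ and $\Delta'=\Delta-N=U\widehat\Theta-\Theta$. Then $\|N\|_2\le\lambda$ and $\|N_S\|_F\le\lambda\|A_S\|_F$.

The matrices $\widehat\Theta_{S'}$ and $\Delta_{S'}$ agree on $\ker\Theta_{S'}$, which has codimension at most $r$. Splitting along this kernel, and using $UA=(UD)^+\widehat\Theta$, gives $\|UA_{S'}\|_F\le z$ and $\|N_{S'}\|_F\le\lambda z$. Since $\operatorname{rank}U=\|UA\|_F^2$, it follows that

$$
\|\Delta'_{S'}\|_F\le2\lambda z,\qquad\sqrt{\operatorname{rank}\Delta'}\le2z+\|A_S\|_F .
$$

Let $P_1$ project onto the column space of $P\Theta$. Then $\langle A,(P-P_1)\Delta'\rangle=\operatorname{tr}((P-P_1)UD)\ge0$, while

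$$
|\langle A,P_1\Delta'\rangle|\le\sqrt r\|P\Delta\|_F+r\lambda\le\sqrt r\|P\Delta_S\|_F+\lambda z^2 .
$$

Combining these estimates,

$$
\begin{aligned}
-\langle A_S,P\Delta_S\rangle&=-\langle A,P\Delta'\rangle+\langle A_{S'},P\Delta'_{S'}\rangle-\langle A_S,PN_S\rangle\\
&\le\sqrt r\|P\Delta_S\|_F+6\lambda z^2+2\lambda\|A_S\|_F^2 .
\end{aligned}
$$

Write $x=\|G\Delta_S\|_F$ and $y=\|(G^TW-\beta B)_S\|_F\le\frac32\beta\sqrt{h|S|}$. By (4), $\alpha\|A_S\|_F\le y+\sigma_+x$. Taking the inner product of the columns $S$ of (4) with $P\Delta_S$ gives

$$
x^2\le\frac{(y+\alpha\sqrt r)\,x}{\sigma_-}+6\alpha\lambda z^2+\frac{2\lambda}\alpha(y+\sigma_+x)^2 .
$$

With $\lambda=\alpha/(8\sigma_+^2)$, the last term is at most $x^2/2+y^2/(2\sigma_+^2)$. Hence

$$
\|G\Delta\|_F^2\le x^2+\sigma_+^2\|\Delta_{S'}\|_F^2\le C\Big(\frac{y^2+\alpha^2r}{\sigma_-^2}+\sigma_+^2\|\Delta_{S'}\|_F^2\Big).
$$

Inserting (19), with $q\beta^2=\alpha^2r/m$ and $m\le h$, proves (c). $\square$

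## C. Removing the Noise

**Lemma C.** *Let $\beta\ge\beta_0$, $h\ge n$ and $\mathcal F=G\Theta$, where $\Theta$ vanishes outside a set $S$ of $k'\ge1$ columns. Let $\Theta^0$ solve (2) on these $k'$ tasks with data $G\Theta_S$. With probability at least $1-2/n$,*

$$
\mathrm{Err}(\alpha,\beta)^{1/2}\ge\|G(\Theta^0-\Theta_S)\|_F-2\sigma_w\sqrt{nk'} .
$$

*Proof.* For $j\notin S$, inequality (5) gives $\langle a_j,\delta_j\rangle\ge0$. On $\mathcal A$, inequality (6) then gives $\delta_j=0$. Thus $\widehat\Theta_S$ solves the problem restricted to $S$. The fit is 1-Lipschitz in the data, so $\|G(\widehat\Theta_S-\Theta^0)\|_F\le\|W_S\|_F$. By Gaussian concentration, $\|W_S\|_F>2\sigma_w\sqrt{nk'}$ has probability at most $e^{-nk'/2}\le1/n$. $\square$

## D. Properties of a Random Kernel

The singular value bounds in (G1) are standard [6]. Kashin's theorem [9] gives $a=a(\varrho)>0$ such that, with probability tending to one, $\|x\|_1\ge a\sqrt h\|x\|$ for all $x\in K$. If $\|\delta\|_1\le\frac12a\sqrt h\|\delta\|$, it follows that $\|P_K\delta\|\le\frac12\|\delta\|+\|P\delta\|/a$. Thus $\|\delta\|\le2(1+1/a)\|P\delta\|$, which gives the RE condition in (G1).

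For a fixed unit vector $x$, the variable $\|Px\|^2$ has the law $\mathrm{Beta}(n/2,d/2)$. Hence $\Pr(\|Px\|\le t)\le(C_\varrho t)^n$ and $\Pr(\|P_Kx\|\le t)\le(C_\varrho t)^d$. A union bound over $e_1$ and the $2^h$ normalized sign vectors gives (G2) for small $\vartheta$.

**Lemma D.** *Let $j\ge0$ and $j+3\le\min\{n,d\}$. Almost surely, no pair $B\in[-1,1]^{h\times j}$, $z\in\mathbb R^h$ has all of the following properties:*

1. *$B$ has at most $\binom j2$ entries in $(-1,1)$, and $z$ has at most $j+1$ nonzero entries;*
2. *$X=[e_1,B,z]$ has full column rank;*
3. *$B^TP_KB$ is diagonal, $B^TP_Kz=0$, and $\langle\pi,z\rangle=0$.*

*Proof.* Scale $z$ so that one entry equals $1$. Fix that position, the other possible nonzero positions of $z$, and the positions and signs of the entries $\pm1$ of $B$. There are finitely many such choices. For each, $X$ ranges over a subset of an affine space of dimension at most $f=\binom j2+j$. By a countable union, it suffices to treat a compact set $\mathcal X$ of full-rank matrices in that space.

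If $U$ has $j+2$ orthonormal columns, then $\Sigma=U^TP_KU$ has the matrix beta distribution [11]. Its density is proportional to

$$
\det(\Sigma)^{(d-j-3)/2}\det(I-\Sigma)^{(n-j-3)/2}\qquad\text{on }0\prec\Sigma\prec I,
$$

and is therefore bounded. Consequently $X^TP_KX$ has bounded density and bounded support, uniformly over $X\in\mathcal X$.

Property 3 prescribes $f+1$ distinct entries above the diagonal of $X^TP_KX$, the last condition being $e_1^TP_Kz=z_1$. If it holds at some point of $\mathcal X$, then it holds up to $O(\tau)$ at some point of a fixed $\tau$-net of $\mathcal X$. Such a net has $O(\tau^{-f})$ points, and the probability at each point is $O(\tau^{f+1})$. Letting $\tau\to0$ proves the lemma. $\square$
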